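# Nonnegative Factorization of Low-Tubal-Rank Tensors: Sharp Approximation Errors and a Transition from Rank One to Nearly Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the inner dimension $r$ of a nonnegative tensor-tensor product must be to represent a nonnegative tensor of low tubal rank. We show that an $n\times n\times n_3$ tensor of tubal rank one can require $r=(1-o(1))n$, even for approximation, once $n_3\gg\log^3n$. More generally, we consider a Gaussian tensor of tubal rank $\rho$ and unit variance on a constant background $\theta$. Let $\alpha$ and $\tau$ be the limits of $r/n$ and $\theta\log(r/\rho)/\sqrt{\rho n_3}$. We prove that the best root mean square error is asymptotically at most $(1-\alpha-\tau)_+/\sqrt{1-\alpha}$. This value is exact when $\tau=0$, and for every $\tau$ when $\rho n_3=r^{o(1)}$. Moreover, every tensor whose relative contrast is below $1/\sqrt{\rho n_3}$ by a logarithmic factor has an exact nonnegative factorization with $r=\rho$. An explicit bounded tensor of tubal rank one is also given on which sparse nonnegative completion is inconsistent for every $r=o(n)$.

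## I. Introduction

Videos and multispectral images are nonnegative arrays, and they are often modeled as having low tubal rank under the tensor-tensor product $\diamond$ of Kilmer and Martin [2]. Nonnegative tensor factorization (NTF) with this product was studied by Hao et al. [3] and applied to dictionary learning in [4], [5]. A coseparable version was developed by Chen et al. [6].

Zhang and Ng [1] gave a statistical theory for sparse NTF. They assumed that $\mathcal X^*=\mathcal A^*\diamond\mathcal B^*$ with nonnegative factors of inner dimension $r$. From $m$ noisy entries they obtained a mean square error of order $(rn_1n_3+\|\mathcal B^*\|_0)/m$, up to a logarithmic factor. When comparing this bound with low-tubal-rank completion [7], they used the same $r$ for the inner dimension and for the tubal rank. This suggests a question that, to our knowledge, has not been studied: *how large must $r$ be for a nonnegative tensor whose tubal rank is small?*

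For matrices, the rank and the nonnegative rank agree when the rank is at most two [8]. Kwan et al. [9] constructed $n\times n$ matrices of rank $n^{o(1)}$ and nonnegative rank $n^{1-o(1)}$. Recently, Pelleriti and Pokutta [10] obtained nonnegative rank $n^{\Omega(1)}$ at rank $O(\log n)$. These results concern exact factorization, and they do not address tubal rank one. Table 1 compares them with ours.

**Table 1.** Gaps between rank and inner dimension for $n\times n$ matrices and $n\times n\times n_3$ tensors.

| Result | Rank | Inner dimension needed | Factorization |
|---|---|---|---|
| Kwan et al. [9] | matrix rank $n^{o(1)}$ | $n^{1-o(1)}$ | exact |
| Pelleriti and Pokutta [10] | matrix rank $O(\log n)$ | $n^{\Omega(1)}$ | exact |
| Remark 5.1 | matrix rank $\log^{3.1}n$ | $(1-o(1))n$ | exact or approximate |
| Corollary 6.1 | tubal rank $1$ | $(1-o(1))n$ | exact or approximate |

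Our contributions are the following. (1) For random tensors of low tubal rank, an upper bound on the best NTF error is derived. (2) Matching lower bounds are established for short tubes with any background, and for tubes of any length with a small background. (3) For arbitrary tensors, the contrast up to which nonnegativity costs nothing is located within logarithmic factors. (4) An explicit tensor separates NTF completion from low-tubal-rank completion.

Section II fixes notation and Section III describes the model. Upper and lower bounds are stated in Sections IV and V, and their consequences in Section VI. Section VII concludes, and the appendices contain the proofs.

## II. Preliminaries

Write $p=n_3$ and $n=\min\{n_1,n_2\}$. Third indices are taken modulo $p$, and $|s|$ is then the distance from $s$ to $p\mathbb Z$. To a tensor $\mathcal A$ we associate the block circulant matrix $\mathbf A$ with $\mathbf A_{(i,s),(j,t)}=\mathcal A_{i,j,s-t}$. The product $\diamond$ and the tensor transpose correspond to the product and transpose of these matrices. Cyclic convolution along tubes is denoted by $*$.

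The Fourier slices $\widehat A_\omega=\sum_t\mathcal A_{::t}e^{-2\pi\mathrm i\omega t/p}$ multiply under $\diamond$. They define a real tensor exactly when they are conjugate symmetric, i.e., $\widehat A_{-\omega}=\overline{\widehat A_\omega}$. The tubal rank is $\max_\omega\operatorname{rank}\widehat A_\omega$.

We write $\operatorname{rms}$ for the root mean square of the entries. A scalar added to a tensor is added to every entry. The symbol $o_P(1)$ means convergence to zero in probability, and "w.h.p." means with probability tending to one.

We use the following facts on a standard Gaussian vector $\xi\in\mathbb R^D$ [11], [12].

- **(G1)** A $K$-Lipschitz function of $\xi$ exceeds its mean by $s$ with probability at most $e^{-s^2/(2K^2)}$.
- **(G2)** If $\mathbb P(\xi\in G)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,G)>s)\le e^{-s^2/2}$.
- **(G3)** If $\|\mathbf M\|\le1$, then $|\xi^T\mathbf M\xi-\operatorname{tr}\mathbf M|\le C(\sqrt{Ds}+s)$ with probability at least $1-2e^{-s}$. For every $\mathbf M$, $\operatorname{Var}(\xi^T\mathbf M\xi)\le2\|\mathbf M\|_F^2$.
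- **(G4)** A polynomial $f$ of degree two satisfies $\mathbb Ef(\xi)^4\le81(\mathbb Ef(\xi)^2)^2$.

## III. Nonnegative Tubal Rank and the Random Model

**Definition 3.1.** An *$r$-term NTF* is a tensor $\mathcal A\diamond\mathcal B$ with $\mathcal A\in\mathbb R_+^{n_1\times r\times p}$ and $\mathcal B\in\mathbb R_+^{r\times n_2\times p}$. Let $\operatorname{err}_r(\mathcal X)$ be the infimum of $\operatorname{rms}(\mathcal X-\mathcal Y)$ over all $r$-term NTFs $\mathcal Y$. The *nonnegative tubal rank* $\operatorname{rank}_+(\mathcal X)$ is the least $r$ for which $\mathcal X$ is an $r$-term NTF.

For $\mathcal X\ge0$, $\operatorname{rank}_+(\mathcal X)$ lies between the tubal rank and $n$. Numbers of terms add when NTFs are added. A nonnegative tensor that is constant on each horizontal slice needs one term.

Given $\rho\le n$, put
$$N_i=n_ip,\qquad R=rp,\qquad d=\rho p,\qquad L=\log(r/\rho),\qquad\Lambda=\log(n_1n_2p).$$
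Let $\mathcal U\in\mathbb R^{n_1\times\rho\times p}$ and $\mathcal V\in\mathbb R^{n_2\times\rho\times p}$ have independent $N(0,1/N_1)$ and $N(0,1/N_2)$ entries, respectively. The entries of
$$\mathcal Z'=\sqrt{N_1N_2/d}\;\mathcal U\diamond\mathcal V^T$$
have variance one. Let $\mathcal Z$ be obtained by subtracting the mean of each tube of $\mathcal Z'$, and define
$$\mathcal X=\theta+\mathcal Z.\tag{1}$$
For $p\ge2$, this tensor has tubal rank $\rho$ almost surely. We consider sequences of parameters with
$$p\to\infty,\quad\frac r\rho\to\infty,\quad r\le n,\quad\theta\ge2\sqrt\Lambda,\quad\frac rn\to\alpha,\quad\frac{\theta L}{\sqrt d}\to\tau<\infty.\tag{2}$$
These conditions imply $\theta\to\infty$, $\rho/n\to0$ and $L^2\Lambda=O(d)$. By Lemma A.1, $\mathcal X$ is positive w.h.p., and the constant fit $\theta$ has error $1+o_P(1)$. Finally, set
$$F(\alpha,\tau)=\frac{(1-\alpha-\tau)_+}{\sqrt{1-\alpha}}\quad(\alpha<1),\qquad F(1,\tau)=0.$$

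## IV. Upper Bounds

### A. Random Tensors

**Theorem 4.1.** *Under (2), the tensor (1) satisfies $\operatorname{err}_r(\mathcal X)\le F(\alpha,\tau)+o_P(1)$.*

The proof, given in Appendix B, combines two devices. Nonnegative random features, in the spirit of [13], turn the background into signal. A filter bank lets one term carry different frequency bands of many slices.

**Remark 4.1.** Copying $r$ slices and using random features on the others gives the error $\sqrt{1-\alpha}\,(1-\tau)_+$. For $0<\alpha,\tau<1$, the filter bank is strictly better. It relies on the convolution in $\diamond$, and it makes the error vanish as soon as $\alpha+\tau\ge1$.

### B. Tensors of Low Contrast

The next result involves no random model. It is proved in Appendix C.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. If $n_1n_2n_3\ge2$ and $\mathcal X$ is a positive tensor of tubal rank $\rho$ with*
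$$\frac{\max\mathcal X_{ijk}}{\min\mathcal X_{ijk}}\le1+\frac{c}{\sqrt{\rho n_3}\,\log(n_1n_2n_3)},$$
*then $\operatorname{rank}_+(\mathcal X)=\rho$.*

## V. Lower Bounds

### A. Tubes of Any Length

**Theorem 5.1.** *Under (2), the tensor (1) satisfies*
$$\operatorname{err}_r(\mathcal X)^2\ge1-\alpha-75\,\tau^{1/4}-o_P(1).$$

Thus, when $\tau=0$, no NTF does asymptotically better than copying $r-1$ slices and filling the rest with a constant. The proof is in Appendix D. Nonnegativity bounds the $\ell_1$ norms of the factors, so Maurey's sampling method [14] replaces them by sparse tensors. There are too few sparse tensors to adapt to $\mathcal U$ and $\mathcal V$.

**Remark 5.1.** If $\mathcal Z'$ is used in (1), the proof does not need $p\to\infty$. Take $p=1$, $n_1=n_2=n$, $\theta=2\sqrt\Lambda$ and $\log^3n\ll\rho\ll n$. We obtain positive matrices of rank at most $\rho+1$ and nonnegative rank $(1-o(1))n$. This strengthens [9, Theorem 3.1], and it also holds for approximation.

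### B. Short Tubes

**Theorem 5.2.** *Suppose that (2) holds and $\log(\rho n_3)=o(\log r)$. Then the tensor (1) satisfies $\operatorname{err}_r(\mathcal X)\ge F(\alpha,\tau)-o_P(1)$.*

The proof, in Appendix E, is a hyperplane separation argument (cf. [15]) with a hyperplane that depends on the factorization. It also uses the Frobenius norm inequality for nonnegative sums that underlies the bound of Fawzi and Parrilo [16].

### C. An Explicit Tensor

**Proposition 5.1.** *Let $p$ be an odd prime and $n=(p-1)/2$. Define the $n\times n\times p$ tensor*
$$\mathcal K_{ijk}=2+\frac1{\sqrt p}\sum_{\omega=1}^{p-1}\exp\Big(\frac{2\pi\mathrm i}{p}\big((i+j)\omega^{-1}+k\omega\big)\Big),$$
*where $\omega^{-1}$ is the inverse modulo $p$. Then $\mathcal K$ has entries in $[0,4]$ and tubal rank one, and $\operatorname{err}_r(\mathcal K)\ge1-8(r/n)^{1/4}$ for every $r\ge1$.*

The proof, in Appendix F, uses the fourth-moment method of finite field restriction theory [17].

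## VI. Consequences for Factorization and Completion

**Corollary 6.1.**

*(i) Under (2), $\operatorname{err}_r(\mathcal X)\to F(\alpha,\tau)$ in probability if $\tau=0$, or if $\alpha+\tau\ge1$, or if $\log(\rho n_3)=o(\log r)$.*

*(ii) If $n\to\infty$ and $n_3/\log^3n\to\infty$, there are positive $n\times n\times n_3$ tensors of tubal rank one and nonnegative tubal rank $(1-o(1))n$.*

*(iii) Consider positive $n\times n\times n$ tensors of tubal rank one. If the ratio of the largest to the smallest entry is at most $1+c/(\sqrt n\log n)$, the nonnegative tubal rank is one. At ratio at most $1+\log^2n/\sqrt n$, it can be $(1-o(1))n$.*

*Proof.* Part (i) combines Theorems 4.1, 5.1 and 5.2. For (ii), take $\rho=1$, $\theta=2\sqrt\Lambda$ and $r=\lfloor\alpha n\rfloor$ with any fixed $0<\alpha<1$. Then $\tau=0$, so $\operatorname{err}_r(\mathcal X)>0$ w.h.p. For (iii), use Theorem 4.2, and repeat the argument for (ii) with $\theta=\sqrt n/\log^{5/4}n$ and Lemma A.1(iv). ∎

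**Remark 6.1.** The estimator of [1] is always an $r$-term NTF. So is its matrix-based counterpart, for which $\mathcal B$ is supported on the first frontal slice. Their mean square error is therefore at least $\operatorname{err}_r(\mathcal X^*)^2$, whatever the noise, the sample size and the penalty. For $\mathcal X^*=\mathcal K$, it is at least $1/4$ whenever $r\le n/16^4$, even with complete noiseless data. For larger $r$, the term $rn_1n_3/m$ in the bound of [1] does not tend to zero.

In contrast, the bound of [7], as quoted in [1, Section IV-A], is $O(n^2\log n/m)$ for $\mathcal K$ under Gaussian noise of fixed variance. Hence the existence of a short nonnegative factorization, which the theorems of [1] assume, is a much stronger condition than nonnegativity together with low tubal rank.

## VII. Concluding Remarks

We have shown that the inner dimension of an NTF is not controlled by the tubal rank. In the worst case it jumps from $\rho$ to nearly $n$ at contrast about $1/\sqrt{\rho n_3}$. Two points remain open. For long tubes and $0<\tau<1-\alpha$, our bounds do not determine the limit of the error. For exact factorization, a logarithmic gap remains in Corollary 6.1(iii).

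## Appendix A: Properties of the Random Model

For a set of frequencies $\Omega=-\Omega$, let $\mathcal Z_\Omega$ keep only the Fourier slices of $\mathcal Z'$ in $\Omega$. Then $\mathbf Z_\Omega=\sqrt{N_1N_2/d}\,\mathbf U\mathbf\Pi_\Omega\mathbf V^T$, where $\mathbf\Pi_\Omega$ is a block circulant orthogonal projection of rank $\rho|\Omega|$. Every entry of every Fourier slice of $\mathcal Z'$ has second moment $p$. In particular, $\mathbb E\operatorname{rms}(\mathcal Z-\mathcal Z')^2=1/p$.

Put $\bar{\mathbf U}=\mathbf U(\mathbf U^T\mathbf U)^{-1/2}$ and $\bar{\mathbf V}=\mathbf V(\mathbf V^T\mathbf V)^{-1/2}$. Every statement below on $\mathbf U$ has an analogue for $\mathbf V$.

**Lemma A.1.** *Assume (2).*

*(i) If $\mathbf\Pi$ is a block circulant orthogonal projection whose Fourier slices all have rank $\phi n_1$, then $\mathbb E\|\mathbf U^T\mathbf\Pi\mathbf U-\phi\mathbf I\|_F^2\le2d^2/N_1=o(d)$.*

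*(ii) $\operatorname{rms}(\mathcal Z_\Omega)^2=|\Omega|/p+o_P(1)$.*

*(iii) $\|\mathbf U-\bar{\mathbf U}\|_F$ and $\|\mathbf U\mathbf V^T-\bar{\mathbf U}\bar{\mathbf V}^T\|_F$ are $o_P(\sqrt d)$.*

*(iv) $\max|\mathcal Z_{ijk}|\le1.5\sqrt\Lambda$ w.h.p.*

*Proof.* (i) Computing slice by slice gives $\mathbb E\,\mathbf U^T\mathbf\Pi\mathbf U=\phi\mathbf I$. Each entry has the form $\xi^T\mathbf M\xi/N_1$ with $\|\mathbf M\|_F^2\le N_1$, so (G3) applies.

(ii) The left side equals $\operatorname{tr}(\mathbf\Pi_\Omega\mathbf U^T\mathbf U\mathbf\Pi_\Omega\mathbf V^T\mathbf V)/d$. Use (i) with $\mathbf\Pi=\mathbf I$ and the Cauchy–Schwarz inequality.

(iii) We have $\|\mathbf U-\bar{\mathbf U}\|_F\le\|\mathbf U^T\mathbf U-\mathbf I\|_F$. Also,
$$\mathbf U\mathbf V^T-\bar{\mathbf U}\bar{\mathbf V}^T=(\mathbf U-\bar{\mathbf U})\mathbf V^T+\bar{\mathbf U}(\mathbf V-\bar{\mathbf V})^T.$$
Now use independence and $\mathbb E\mathbf V^T\mathbf V=\mathbf I$.

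(iv) Since $\Lambda=o(d)$, w.h.p. all rows of $\sqrt{N_1}\mathbf U$ have squared norm $(1+o(1))d$. Given such a $\mathbf U$, the entries of $\mathcal Z$ are centered Gaussians of variance at most $1+o(1)$. A union bound finishes the proof. ∎

## Appendix B: Proof of Theorem 4.1

**Lemma B.1.** *Assume (2). Let $\Omega=-\Omega$ be a union of boundedly many intervals of nonzero frequencies, with $|\Omega|/p\to\phi>0$. Let $cr\le r'\le r$ for a constant $c>0$, and let $0\le\theta'\le\theta$ satisfy $\theta'L/\sqrt d\to\tau'$. Then there is an $r'$-term NTF $\mathcal Y$ with*
$$\operatorname{rms}\big(\mathcal Y-\theta'-(\tau'/\phi)\mathcal Z_\Omega\big)=o_P(1).$$

*Proof.* Define $\lambda>0$ by $(\lambda+1)^2=\log(r'/\rho)$. For a standard normal $z$, put
$$\beta=\mathbb P(z\in[\lambda,\lambda+1]),\qquad\psi=\beta^{-1}1_{[\lambda,\lambda+1]},\qquad\nu=(\mathbb Ez\psi(z))^2.$$
Then $\beta^{-2}\le7r'/\rho$, and both $\lambda^2$ and $\nu$ equal $(1+o(1))L$.

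If $z_1,\dots,z_q$, $q\le4$, are jointly Gaussian standard variables with correlations $\varrho_{ab}=O(1/L)$, then
$$\mathbb E\prod_a\psi(z_a)=1+\nu\sum_{a<b}\varrho_{ab}+O\Big(L^2\sum_{a<b}\varrho_{ab}^2\Big).\tag{3}$$
Indeed, write the covariance matrix as $\mathbf I+\mathbf K$, so that $\operatorname{tr}\mathbf K=0$. On $[\lambda,\lambda+1]^q$, the density relative to independent variables is
$$\exp\big(\tfrac12z^T\mathbf Kz+O(L\|\mathbf K\|_F^2)\big)=1+\tfrac12z^T\mathbf Kz+O(L^2\|\mathbf K\|_F^2).$$
Integration gives (3).

Let $u_x,v_y\in\mathbb R^d$ be the rows of $\mathbf U\mathbf\Pi_\Omega$ and $\mathbf V\mathbf\Pi_\Omega$, normalized to unit length. Let $\mathbf S$ be the cyclic shift along tubes, and put $\varrho_{xy}=\langle u_x,v_y\rangle$. Summing geometric series gives $|\operatorname{tr}(\mathbf S^s\mathbf\Pi_\Omega)|=O(d/|s|)$ for $s\neq0$. By (G3), there is an event $G$ of probability $1-o(1)$ on which, uniformly in all indices,
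$$(\mathbf Z_\Omega)_{xy}=(\phi+o(1))\sqrt d\,\varrho_{xy},\qquad\langle u_x,\mathbf S^sv_y\rangle=O(\sqrt{\Lambda/d}),$$
$$|\langle u_x,\mathbf S^su_x\rangle|+|\langle v_y,\mathbf S^sv_y\rangle|=O(1/|s|+\sqrt{\Lambda/d})\quad(s\ne0).$$
We include in $G$ that all rows, before normalization, have their typical lengths up to a factor $1+o(1)$. By (G3) and (G4), the second moments on $G$ of these cross-correlations and autocorrelations are $O(1/d)$ and $O(s^{-2}+1/d)$, and $\mathbb E[1_G\varrho_{xy}^4]=O(d^{-2})$. Recall that $\sqrt{\Lambda/d}=O(1/L)$.

Take independent standard Gaussian vectors $\xi_1,\dots,\xi_{r'}\in\mathbb R^d$ and define
$$\mathbf Y_{xy}=\frac{\theta'}{r'p}\sum_{l=1}^{r'}\sum_{s\in\mathbb Z_p}\psi(\langle\mathbf S^su_x,\xi_l\rangle)\,\psi(\langle\mathbf S^sv_y,\xi_l\rangle).$$
This is a product of two nonnegative block circulant matrices, and hence defines an $r'$-term NTF. On $G$, (3) gives
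$$\mathbb E_\xi\mathbf Y_{xy}=\theta'+(\tau'/\phi+o(1))(\mathbf Z_\Omega)_{xy}+O(\theta L^2\varrho_{xy}^2).$$
The last term has second moment $O(\theta^2L^4/d^2)=o(1)$ on $G$.

For the variance, fix $x,y$ and let $\zeta_s$ be the summand with $l=1$. The sequence $(\zeta_s)$ is stationary, so
$$\operatorname{Var}_\xi\mathbf Y_{xy}=\frac{\theta'^2}{r'p}\sum_s\operatorname{Cov}(\zeta_0,\zeta_s).$$
For $|s|\le L$, the covariance is at most $\mathbb E\zeta_0^2=\beta^{-2}\mathbb E\zeta_0=O(r'/\rho)$.

For $|s|>L$, (3) shows that the covariance is $\nu\langle u_x+v_y,\mathbf S^s(u_x+v_y)\rangle$ plus a remainder whose absolute mean on $G$ is $O(L^2(s^{-2}+1/d))$. The remainders sum to $O(L^2)$. Since $0\notin\Omega$, the inner products sum to zero over all $s$. Thus the main terms with $|s|>L$ also sum to $O(L^2)$. Therefore
$$\mathbb E[1_G\operatorname{Var}_\xi\mathbf Y_{xy}]=O\Big(\frac{\theta^2}{r'p}\Big(\frac{Lr'}\rho+L^2\Big)\Big)=O\Big(\frac1L+\frac\rho{r'}\Big)=o(1).$$
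Markov's inequality completes the proof. ∎

We now prove the theorem, with the convention $1/0=\infty$. If $\alpha=0$, apply Lemma B.1 to all nonzero frequencies with $r'=r-1$ and $\theta'=\theta\min\{1,1/\tau\}$. Adding the constant $\theta-\theta'$ leaves the error $(1-\tau)_++o_P(1)$.

Let $\alpha>0$. By transposition we may assume $n=n_1$. Fix integers $1\le h<g$ with $(h+1)/g<\alpha$, and put $\phi=1-h/g$. Split the nonzero frequencies into symmetric bands $\Omega_b$, $b\in\mathbb Z_g$, each of size $p/g+O(1)$ and made of at most two intervals. The tube $\chi_b$ with Fourier transform $1_{\Omega_b}$ satisfies $|\chi_b(s)|\le\min\{1,1/|s|\}$.

Let $M=\lfloor\theta^{1/4}\rfloor$, let $\iota$ be the indicator of $\{|s|\le M\}$, and let $f_b=\iota\chi_b$ entrywise. Then
$$|f_b|\le\iota,\qquad\|f_b\|_1\le3M,\qquad\|f_b-\chi_b\|_2^2\le2/M.$$

Group the horizontal slices of $\mathcal Z$ into blocks of $g$. The fewer than $g$ remaining slices of $\mathcal X$ are fitted by $\theta$, at cost $o_P(1)$. Within a block, label the slices $\mathcal Z_a$, $a\in\mathbb Z_g$, and put
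$$\mathcal C_l=\sum_a\chi_{a+l}*\mathcal Z_a,\qquad l=1,\dots,h.$$
Since the bands are disjoint, $\chi_{a+l}*\mathcal C_l=\chi_{a+l}*\mathcal Z_a$. Let $\bar{\mathcal C}_l$ be $\mathcal C_l$ clipped to $[-M^2,M^2]$. We fit slice $a$ by
$$\sum_{l=1}^h(\iota+f_{a+l})*(M^2+\bar{\mathcal C}_l)+\iota*\sum_{l=1}^h(M^2-\bar{\mathcal C}_l)=c_a+\sum_{l=1}^hf_{a+l}*\bar{\mathcal C}_l,\tag{4}$$
where $c_a\in[0,9hM^3]$ is a constant. The left side is an NTF with $h+1$ terms for the whole block.

Each Fourier coefficient of a tube of $\mathcal C_l$ has second moment at most $p$. Hence
$$\mathbb E\operatorname{rms}((f_b-\chi_b)*\mathcal C_l)^2\le2/M.$$
By stationarity, each entry of $\mathcal C_l$ has second moment at most one. So (G4) gives $\mathbb E\operatorname{rms}(\mathcal C_l-\bar{\mathcal C}_l)^2\le81/M^4$, and convolution with $f_b$ multiplies this by at most $9M^2$. Thus (4) equals $c_a+\sum_l\chi_{a+l}*\mathcal Z_a$ up to a mean square error tending to zero, uniformly over blocks.

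On the slices labeled $a$, it remains to fit $\mathcal Z_{\Omega^a}$, where $\Omega^a$ is the union of the other $g-h$ bands. Apply Lemma B.1 to $\Omega^a$ with
$$r'=\lfloor cr\rfloor,\qquad\theta'=\min\{1,\phi/\tau\}(\theta-9hM^3),$$
so that $\tau'=\min\{\tau,\phi\}$. Keep the resulting NTF only on the slices labeled $a$. One further term supplies all the constants $\theta-\theta'-c_a\ge0$ and fits the remaining slices.

The number of terms is at most $(h+1)n/g+gr'+1$, which is at most $r$ for a small constant $c$. By Lemma A.1(ii), applied to the slices with each label, the error is
$$(1-\tau'/\phi)\sqrt\phi+o_P(1)=(\phi-\tau)_+/\sqrt\phi+o_P(1).$$
Letting $h/g\uparrow\alpha$ proves the theorem. ∎

## Appendix C: Proof of Theorem 4.2

Scale $\mathcal X$ so that its entries lie in $[1,1+\delta]$ with $\delta\le1$. Let $a_i$, $b_j$ and $\mu$ be the means of horizontal slice $i$, of lateral slice $j$ and of $\mathcal X$. Put $\mathcal Y_{ijk}=\mathcal X_{ijk}-a_ib_j/\mu$, so that $|\mathcal Y_{ijk}|\le3\delta$.

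Only the zeroth Fourier slice changes, and
$$\widehat Y_0=\widehat X_0-\frac{\widehat X_0\mathbf 1\mathbf 1^T\widehat X_0}{\mathbf 1^T\widehat X_0\mathbf 1}.$$
Its kernel contains that of $\widehat X_0$ and also $\mathbf 1$, which is not in the latter. Hence the ranks $\rho_\omega$ of $\widehat Y_\omega$ satisfy $\rho_\omega\le\rho$ and $\rho_0\le\rho-1$.

Take conjugate symmetric rank factorizations $\widehat Y_\omega=F_\omega G_\omega^*$, omitting zero slices. Following Kiefer and Wolfowitz [18], choose a probability vector $w$ maximizing
$$\sum_\omega\log\det(F_\omega^*\operatorname{diag}(w)F_\omega).$$
Change bases so that $F_\omega^*\operatorname{diag}(w)F_\omega=I$ for all $\omega$. The derivative toward the $i$th vertex of the simplex is nonpositive, which gives the first inequality in
$$\sum_\omega\|F_\omega(i,:)\|^2\le d,\qquad\sum_\omega\|G_\omega(j,:)\|^2=\sum_{\omega,i}w_i|\widehat Y_\omega(i,j)|^2\le9\delta^2p^2.$$
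The second follows from Parseval's identity.

Choose uniformly random $\rho_\omega\times\rho$ matrices $O_\omega$ with orthonormal rows, independent apart from conjugate symmetry. They are real when $\omega=-\omega$, and the rows of $O_0$ are taken orthogonal to $\mathbf 1$. Let $\mathcal F$ and $\mathcal G$ have Fourier slices $F_\omega O_\omega$ and $G_\omega O_\omega$. Then $\mathcal F\diamond\mathcal G^T=\mathcal Y$, and every horizontal slice of $\mathcal F$ and $\mathcal G$ has sum zero.

A coordinate of a uniform unit vector in dimension $D$ is sub-Gaussian with variance proxy $O(1/D)$. By Fourier inversion, the entries of $\mathcal F$ and $\mathcal G$ are therefore sub-Gaussian with proxies $O(1/p)$ and $O(\delta^2/\rho)$. A union bound yields an outcome with
$$\|\mathcal F\|_\infty\le s:=C\sqrt{\Lambda/p},\qquad\|\mathcal G\|_\infty\le C\delta\sqrt{\Lambda/\rho}.$$
Set $\mathcal A_{ilk}=a_i+\mathcal F_{ilk}/s$ and $\mathcal H_{jlk}=b_j/(\mu d)+s\mathcal G_{jlk}$. The cross terms vanish, so $\mathcal A\diamond\mathcal H^T=\mathcal X$. Clearly $\mathcal A\ge0$. Also $\mathcal H\ge0$ if $C^2\delta\Lambda/\sqrt d\le1/(2d)$, which holds for small $c$. ∎

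## Appendix D: Proof of Theorem 5.1

We begin with a normalization and a lemma that are also used in Appendix E. Since $\operatorname{err}_r$ is 1-Lipschitz for rms, we may replace $\mathcal X$ by $\theta+\mathcal Z'$. We work on events of probability $1-o(1)$ that depend only on $\mathcal U$ and $\mathcal V$. All $o(1)$ terms are uniform over the NTFs considered.

Let $\mathcal Y$ be an $r$-term NTF with error $\Delta$. We may assume $\Delta\le1$. Then the mean $\mu$ of $\mathcal Y$ and $\operatorname{rms}(\mathcal Y)$ are both $\theta+O(1)$. Let $w_l$ be the share of the $l$th term in the sum of all entries of $\mathcal Y$. Rescaling the terms gives
$$\mathbf Y=\mu\sqrt{N_1N_2}\,\mathbf P\mathbf Q^T,$$
where the $l$th lateral slices of $\mathcal P,\mathcal Q\ge0$ have sums $\sqrt{n_1w_l}$ and $\sqrt{n_2w_l}$. By Lemma A.1(iii),
$$\mathbf E:=\bar{\mathbf U}\bar{\mathbf V}^T+\theta\sqrt{\tfrac d{N_1N_2}}\,\mathbf 1\mathbf 1^T-\mu\sqrt d\,\mathbf P\mathbf Q^T\quad\text{satisfies}\quad\|\mathbf E\|_F\le(\Delta+o(1))\sqrt d.\tag{5}$$

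Fix $\epsilon\in(0,1)$ and put $k=\lceil\epsilon^2d/L\rceil$.

**Lemma D.1.** *There is a deterministic set $\mathfrak M$ of tensors, with $\log|\mathfrak M|\le5\epsilon^2n_1d$ eventually, that has the following property. If $\mathcal P\in\mathbb R_+^{n_1\times r\times p}$ has lateral slice sums $s_l$ with $\sum_ls_l^2\le n_1$, then there is a random $\widetilde{\mathcal P}\in\mathfrak M$ with*
$$\mathbb E\widetilde{\mathbf P}=\mathbf P,\qquad\mathbb E(\widetilde{\mathbf P}-\mathbf P)^T(\widetilde{\mathbf P}-\mathbf P)\preceq\mathbf I/k.$$
*Zero slices of $\mathcal P$ remain zero in $\widetilde{\mathcal P}$.*

*Proof.* For slice $l$, make $m_l=\lceil ks_l^2\rceil$ independent draws. A draw adds $(km_l)^{-1/2}$ at position $(i,l,t)$ with probability $\mathcal P_{ilt}\sqrt{k/m_l}$, and otherwise adds nothing. These probabilities sum to at most one, and the sum of all draws has mean $\mathcal P$.

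The block circulant matrix of a nonzero draw has Gram matrix $1/(km_l)$ times the coordinate projection onto the $p$ columns of slice $l$. Summing over the draws gives the covariance bound.

The outcome is determined by $(m_l)$ and the table of counts. These are two nonnegative integer vectors of length at most $n_1R$ and sum at most $2kn_1$. Since $R/k\le Le^L/\epsilon^2$ and $d/L\to\infty$,
$$\log|\mathfrak M|\le4kn_1\log(e(1+R/k))\le(4+o(1))\epsilon^2n_1d.\qquad∎$$

The theorem is trivial for $\tau\ge1$, so choose $\epsilon\in(\tau^{1/4},1)$. Put $\eta=\epsilon/(\theta\sqrt d)$. Eventually $k\eta\ge1/\epsilon$, so $\eta':=\eta-1/k>0$. Write
$$H_\eta(\mathbf P)=\mathbf P\mathbf P^T(\mathbf P\mathbf P^T+\eta\mathbf I)^{-1}.$$

*Step 1: sparse tensors.* For $\mathcal M\in\mathfrak M$, let $\mathbf H=H_{\eta'}(\mathbf M)$. The quantity $\|\mathbf H^{1/2}\mathbf U\|_F$ is an $n_1^{-1/2}$-Lipschitz function of the standard Gaussian array $\sqrt{N_1}\,\mathcal U$. Its second moment is $d\operatorname{tr}\mathbf H/N_1\le d$. By (G1), it exceeds its mean by $4\epsilon\sqrt d$ with probability at most $e^{-8\epsilon^2n_1d}$. A union bound and Lemma A.1(iii) give, w.h.p. for all $\mathcal M\in\mathfrak M$,
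$$\langle\bar{\mathbf U},\mathbf H\bar{\mathbf U}\rangle\le\big(\sqrt{d\operatorname{tr}\mathbf H/N_1}+5\epsilon\sqrt d\big)^2\le d\operatorname{tr}\mathbf H/N_1+35\epsilon d.\tag{6}$$

*Step 2: transfer to $\mathbf P$.* We use the ridge regression identity
$$\min_{\mathbf C}\big\{\|\bar{\mathbf U}-\mathbf P\mathbf C\|_F^2+\eta\|\mathbf C\|_F^2\big\}=d-\langle\bar{\mathbf U},H_\eta(\mathbf P)\bar{\mathbf U}\rangle.$$
For the minimizer $\mathbf C$, Lemma D.1 gives
$$\mathbb E\|\bar{\mathbf U}-\widetilde{\mathbf P}\mathbf C\|_F^2+\eta'\|\mathbf C\|_F^2\le\|\bar{\mathbf U}-\mathbf P\mathbf C\|_F^2+\eta\|\mathbf C\|_F^2.$$
Hence $\langle\bar{\mathbf U},H_\eta(\mathbf P)\bar{\mathbf U}\rangle\le\mathbb E\langle\bar{\mathbf U},H_{\eta'}(\widetilde{\mathbf P})\bar{\mathbf U}\rangle$.

The map $\mathbf K\mapsto\operatorname{tr}[\mathbf K(\mathbf K+\eta'\mathbf I)^{-1}]$ is concave and increasing on positive semidefinite matrices, and $\mathbb E\widetilde{\mathbf P}^T\widetilde{\mathbf P}\preceq\mathbf P^T\mathbf P+\mathbf I/k$. In terms of the singular values $\sigma_i$ of $\mathbf P$,
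$$\mathbb E\operatorname{tr}H_{\eta'}(\widetilde{\mathbf P})\le\sum_{i=1}^R\frac{\sigma_i^2+1/k}{\sigma_i^2+\eta}\le\operatorname{tr}H_\eta(\mathbf P)+\epsilon R.$$
Together with (6) and $N_1\ge np\ge R$, this yields
$$\frac{\langle\bar{\mathbf U},H_\eta(\mathbf P)\bar{\mathbf U}\rangle}d\le\frac{\operatorname{tr}H_\eta(\mathbf P)}{np}+36\epsilon.\tag{7}$$
The same holds for $\bar{\mathbf V}$ and $\mathbf Q$.

*Step 3: the two factors share $R$ dimensions.* Define
$$\mathbf D_1=(\mathbf I-H_\eta(\mathbf P))^{1/2},\qquad\mathbf D_2=(\mathbf I-H_\eta(\mathbf Q))^{1/2},$$
$$\mathbf F=\mathbf D_1\mathbf P/\sqrt\eta,\qquad\mathbf G=\mathbf D_2\mathbf Q/\sqrt\eta,\qquad\mathbf W=\mathbf D_1\bar{\mathbf U}\bar{\mathbf V}^T\mathbf D_2.$$
All five matrices are contractions. Moreover, $\|\mathbf F\|_F^2=\operatorname{tr}H_\eta(\mathbf P)$ and $\|\mathbf G\|_F^2=\operatorname{tr}H_\eta(\mathbf Q)$.

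Let $\mathbf\Pi$ project onto the orthogonal complement of $\mathbf D_1\mathbf 1$. Multiplying a contraction by $\mathbf\Pi$ lowers its squared Frobenius norm by at most one. With $\gamma=\mu\sqrt d\,\eta=\epsilon+o(1)$, (5) gives
$$\mathbf\Pi\mathbf D_1\mathbf E\mathbf D_2=\mathbf\Pi\mathbf W-\gamma\mathbf\Pi\mathbf F\mathbf G^T.\tag{8}$$
Since $\|\mathbf W\|_F\le\sqrt d$, it follows that $\|\mathbf F\mathbf G^T\|_F^2\le1+9d/\gamma^2=o(np)$. The inequality $\operatorname{tr}[(\mathbf I-\mathbf F^T\mathbf F)(\mathbf I-\mathbf G^T\mathbf G)]\ge0$ now gives
$$\operatorname{tr}H_\eta(\mathbf P)+\operatorname{tr}H_\eta(\mathbf Q)\le R+\|\mathbf F\mathbf G^T\|_F^2=R+o(np).\tag{9}$$

*Step 4: conclusion.* Put $\mathbf K_1=\bar{\mathbf U}^TH_\eta(\mathbf P)\bar{\mathbf U}$ and $\mathbf K_2=\bar{\mathbf V}^TH_\eta(\mathbf Q)\bar{\mathbf V}$. By (7) and (9),
$$\|\mathbf W\|_F^2=\operatorname{tr}[(\mathbf I-\mathbf K_1)(\mathbf I-\mathbf K_2)]\ge d-\operatorname{tr}\mathbf K_1-\operatorname{tr}\mathbf K_2\ge(1-\alpha-72\epsilon-o(1))d.$$
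Project (8) onto the column space of $\mathbf\Pi\mathbf W$, which has dimension at most $d$. This gives $\|\mathbf E\|_F\ge\|\mathbf\Pi\mathbf W\|_F-\gamma\sqrt d$. Consequently,
$$(\Delta+\epsilon)^2\ge1-\alpha-72\epsilon-o(1).$$
As $\Delta\le1$, we obtain $\Delta^2\ge1-\alpha-75\epsilon-o(1)$. Letting $\epsilon\downarrow\tau^{1/4}$ proves the theorem. ∎

## Appendix E: Proof of Theorem 5.2

We may assume $\alpha+\tau<1$. We keep (5), $k$ and $\mathfrak M$, now with a small fixed $\epsilon>0$. Since $d=r^{o(1)}$, we have $\log R=(1+o(1))L$. For nonzero $a\in\mathbb R_+^N$, let $\kappa(a)=N\|a\|_2^2/\|a\|_1^2\in[1,N]$. Put
$$K=R/d^3,\qquad\Phi(\kappa)=\sqrt{2\log\kappa}+2+\sqrt{\kappa/K}.$$

**Lemma E.1.** *W.h.p., for every $\mathcal M\in\mathfrak M$ there is a matrix $\mathbf U_{\mathcal M}\in\mathbb R^{N_1\times d}$ with the following properties. Here $q$ is the number of nonzero lateral slices of $\mathcal M$, and $\phi_1=1-(q+1)/n_1$.*

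*(a) $\mathbf U_{\mathcal M}^T\mathbf M=0$ and $\mathbf U_{\mathcal M}^T\mathbf 1=0$.*

*(b) $\|\mathbf U_{\mathcal M}^T\mathbf U_{\mathcal M}-\phi_1\mathbf I\|_F=o(1)$ and $\|\mathbf U_{\mathcal M}^T\bar{\mathbf U}-\phi_1\mathbf I\|_F\le5\epsilon\sqrt d$.*

*(c) $\sqrt{N_1}\|\mathbf U_{\mathcal M}^Ta\|_2\le(1-1/d)^{-1}\Phi(\kappa(a))\|a\|_1$ for all nonzero $a\ge0$.*

*Proof.* Fix $\mathcal M$. Working slice by slice, choose a real block circulant orthogonal projection $\mathbf\Pi$ that annihilates $\mathbf M$ and $\mathbf 1$ and whose Fourier slices all have rank $n_1-q-1$. Call $\mathcal U$ *good* if
$$\|\mathbf U^T\mathbf\Pi\mathbf U-\phi_1\mathbf I\|_F^2\le8d^2/N_1$$
and $\mathbf\Pi\mathbf U$ satisfies (c). The first condition has probability at least $3/4$ by Lemma A.1(i). We show that the second holds w.h.p.

For a unit vector $v\in\mathbb R^d$, the vector $\sqrt{N_1}\mathbf Uv$ has covariance $\mathbf I_{n_1}\otimes\mathbf C$, where $\mathbf C$ is circulant with unit diagonal. This covariance commutes with $\mathbf\Pi$. Hence the coordinates of $y=\sqrt{N_1}\mathbf\Pi\mathbf Uv$ are centered Gaussians of variance at most one. For $\lambda\ge0$, the quantity $\|(y-\lambda)_+\|_2$ therefore has mean at most $\sqrt{N_1}e^{-\lambda^2/4}$. It is $\sqrt p$-Lipschitz in $\sqrt{N_1}\,\mathcal U$, so by (G1),
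$$\|(y-\lambda)_+\|_2\le\sqrt{N_1}e^{-\lambda^2/4}+d^{3/2}$$
fails with probability at most $e^{-d^2/2}$.

W.h.p. this holds for all $v$ in a $(1/d)$-net of the sphere of size at most $(3d)^d$, and for all integers $0\le\lambda\le\lceil\sqrt{2\log N_1}\rceil$. The number of such integers is eventually at most $d$. Taking $\lambda=\lceil\sqrt{2\log\kappa(a)}\rceil$ and using $N_1\ge R$, we get
$$\langle a,y\rangle\le\lambda\|a\|_1+\|a\|_2\|(y-\lambda)_+\|_2\le\Phi(\kappa(a))\|a\|_1.$$
Passing from the net to the sphere gives (c).

Thus the good set is closed and has probability at least $1/2$. By (G2), with probability at least $1-e^{-8\epsilon^2n_1d}$ there is a good $\mathcal U^\circ$ with $\|\mathbf U-\mathbf U^\circ\|_F\le4\epsilon\sqrt d$. A union bound makes this hold for all $\mathcal M$ at once.

Set $\mathbf U_{\mathcal M}=\mathbf\Pi\mathbf U^\circ$. Then (a) and (c) hold, and so does the first part of (b), because $d^2/N_1\to0$. The second part follows from Lemma A.1(iii) and
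$$\mathbf U_{\mathcal M}^T\bar{\mathbf U}=\mathbf U_{\mathcal M}^T\mathbf U_{\mathcal M}+\mathbf U_{\mathcal M}^T(\bar{\mathbf U}-\mathbf U^\circ).\qquad∎$$

*Step 1: three kinds of terms.* Ignore terms with $w_l=0$. Let $\kappa_l$ and $\kappa_l'$ be the values of $\kappa$ on the $l$th lateral slices of $\mathcal P$ and $\mathcal Q$. Each of the corresponding $p$ columns of $\mathbf P$ has squared norm $w_l\kappa_l/p$, and similarly for $\mathbf Q$. By nonnegativity,
$$\frac1p\sum_lw_l^2\kappa_l\kappa_l'\le\|\mathbf P\mathbf Q^T\|_F^2=\frac{\operatorname{rms}(\mathcal Y)^2}{\mu^2}\le4,\qquad\text{so}\qquad\sum_lw_l\sqrt{\kappa_l\kappa_l'}\le2\sqrt R.\tag{10}$$
Let $I_3$ contain the indices with $\kappa_l,\kappa_l'\le K$. Put every other index in $I_1$ if $\kappa_l\ge\kappa_l'$, and in $I_2$ otherwise. Let $\mathcal P_j,\mathcal Q_j$ keep only the slices in $I_j$, so that $\mathbf P\mathbf Q^T=\sum_j\mathbf P_j\mathbf Q_j^T$.

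On $I_3$ we have $\Phi(\kappa_l)\Phi(\kappa_l')\le(\sqrt{\log(\kappa_l\kappa_l')}+3)^2$. By (10) and Jensen's inequality,
$$\sum_{l\in I_3}w_l\Phi(\kappa_l)\Phi(\kappa_l')\le(\sqrt{\log4R}+3)^2=(1+o(1))L.\tag{11}$$
On $I_1$ we have $\log\kappa_l'\le2\log(1+\sqrt{\kappa_l\kappa_l'/K})$ and $\kappa_l'\le\sqrt{\kappa_l\kappa_l'}$. In the same way,
$$\sum_{l\in I_1}w_l\Phi(\kappa_l')^2=O\big(\log(1+2\sqrt{R/K})+1+\sqrt R/K\big)=O(\log d).\tag{12}$$
The symmetric bound holds on $I_2$.

*Step 2: the test matrix.* Sample $\widetilde{\mathcal P}_1$ and $\widetilde{\mathcal Q}_2$ independently by Lemma D.1. Let $\mathbf U'$ and $\mathbf V'$ be the corresponding matrices from Lemma E.1, with parameters $\phi_1$ and $\phi_2$. Put $\mathbf W=\mathbf U'\mathbf V'^T$ and $\phi=\phi_1\phi_2$. Since $|I_1|+|I_2|\le r$, we have $\phi\ge1-(r+2)/n$. By (a) and (b),
$$\|\mathbf W\|_F^2=(\phi+o(1))d,\qquad\langle\mathbf W,\bar{\mathbf U}\bar{\mathbf V}^T\rangle\ge(\phi-35\epsilon)d,\qquad\langle\mathbf W,\mathbf 1\mathbf 1^T\rangle=0.\tag{13}$$

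Applying (c) to every column and using (11), we get
$$\langle\mathbf W,\mathbf P_3\mathbf Q_3^T\rangle\le(1+o(1))L.$$
Likewise, (c) and (12) give $\|\mathbf Q_1^T\mathbf V'\|_F^2=O(\log d)$. By (a),
$$\langle\mathbf W,\mathbf P_1\mathbf Q_1^T\rangle=\langle\mathbf U',(\mathbf P_1-\widetilde{\mathbf P}_1)\mathbf Q_1^T\mathbf V'\rangle.$$
Here $\|\mathbf U'\|_F=O(\sqrt d)$, and $\mathbf V'$ is independent of $\widetilde{\mathbf P}_1$ in the sampling. Lemma D.1 therefore gives
$$\mathbb E|\langle\mathbf W,\mathbf P_1\mathbf Q_1^T\rangle|=O\big(\sqrt{d\log d/k}\big)=O\big(\sqrt{L\log d}\big)=o(L).$$
The same holds for $\mathbf P_2\mathbf Q_2^T$. Hence some outcome of the sampling satisfies $\langle\mathbf W,\mathbf P\mathbf Q^T\rangle\le(1+o(1))L$.

*Step 3: conclusion.* For this outcome, (5), (13) and $\mu L/\sqrt d\to\tau$ yield
$$\langle\mathbf W,\mathbf E\rangle\ge(\phi-\tau-35\epsilon-o(1))d.$$
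By the Cauchy–Schwarz inequality,
$$\Delta\ge\frac{\phi-\tau-35\epsilon}{\sqrt\phi}-o(1).$$
The fraction is increasing in $\phi$, and $\phi\ge1-\alpha-o(1)$. Letting $\epsilon\downarrow0$ proves the theorem. ∎

## Appendix F: Proof of Proposition 5.1

Write $\mathsf e(x)=e^{2\pi\mathrm ix/p}$, $\mathcal Z=\mathcal K-2$ and $N=np$. The substitution $\omega\mapsto-\omega$ shows that $\mathcal Z$ is real. Weil's theorem [19] states that
$$\Big|\sum_{\omega\ne0}\mathsf e(a\omega^{-1}+b\omega)\Big|\le2\sqrt p\qquad\text{for }a\not\equiv0\pmod p.$$
Since $2\le i+j\le p-1$, we get $0\le\mathcal K\le4$.

The slice $\widehat K_0$ is constant, and $\widehat K_\omega(i,j)=\sqrt p\,\mathsf e(i\omega^{-1})\mathsf e(j\omega^{-1})$ for $\omega\ne0$. So the tubal rank is one. Also, $\mathcal Z$ has mean zero and $\operatorname{rms}(\mathcal Z)^2=1-1/p$.

A nonzero point of $\mathbb F_p^2$ has at most two ordered representations $(\omega^{-1},\omega)+(\omega'^{-1},\omega')$, because it determines $\omega+\omega'$ and $\omega\omega'$. The origin is represented exactly by the pairs with $\omega'=-\omega$. Expanding the fourth power gives, for all complex vectors $c$,
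$$\sum_{i,s\in\mathbb F_p}\Big|\sum_{\omega\neq0}c_\omega\mathsf e(i\omega^{-1}+s\omega)\Big|^4\le3p^2\|c\|_2^4.$$
By duality and $\|a\|_{4/3}^2\le\|a\|_1\|a\|_2$, every $a\in\mathbb R^N$ satisfies
$$\sum_{\omega\ne0}\Big|\sum_{i,s}a_{i,s}\mathsf e(i\omega^{-1}\pm s\omega)\Big|^2\le\sqrt3\,p\,\|a\|_1\|a\|_2.$$
The Cauchy–Schwarz inequality then gives
$$a^T\mathbf Zb\le\sqrt{3p}\,\big(\|a\|_1\|b\|_1\|a\|_2\|b\|_2\big)^{1/2}.$$

Let $\mathbf Y=\sum_{l=1}^Ra_lb_l^T$, with $a_l,b_l\ge0$, come from an $r$-term NTF with error $\Delta\le1$. Then $\operatorname{rms}(\mathcal Y)\le\sqrt5+1<3.24$. By nonnegativity,
$$\sum_l\|a_l\|_1\|b_l\|_1\le3.24N^2,\qquad\sum_l\|a_l\|_2\|b_l\|_2\le\sqrt R\,\|\mathbf Y\|_F\le3.24\sqrt R\,N.$$
Using the Cauchy–Schwarz inequality once more, together with $p\le3n$,
$$\frac{\langle\mathbf Y,\mathbf Z\rangle}{N^2}\le3.24\sqrt{3p/N}\,R^{1/4}\le7.4(r/n)^{1/4}.$$
Therefore
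$$\Delta\ge\frac{\langle\mathbf K-\mathbf Y,\mathbf Z\rangle}{N^2}\ge1-\frac1p-7.4(r/n)^{1/4}\ge1-8(r/n)^{1/4}.\qquad∎$$

## References

[1] X. Zhang and M. K. Ng, "Sparse nonnegative tensor factorization and completion with noisy observations," arXiv:2007.10626.

[2] M. E. Kilmer and C. D. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, vol. 435, 2011.

[3] N. Hao, L. Horesh, and M. E. Kilmer, "Nonnegative tensor decomposition," in *Compressed Sensing & Sparse Filtering*, Springer, 2014.

[4] S. Soltani, M. E. Kilmer, and P. C. Hansen, "A tensor-based dictionary learning approach to tomographic image reconstruction," *BIT*, vol. 56, 2016.

[5] E. Newman and M. E. Kilmer, "Nonnegative tensor patch dictionary approaches for image compression and deblurring applications," *SIAM J. Imaging Sci.*, vol. 13, 2020.

[6] J. Chen, L. Huang, and Y. Wei, "Coseparable nonnegative tensor factorization with t-CUR decomposition," arXiv:2401.16836.

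[7] A. Wang, Z. Lai, and Z. Jin, "Noisy low-tubal-rank tensor completion," *Neurocomputing*, vol. 330, 2019.

[8] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra Appl.*, vol. 190, 1993.

[9] M. Kwan, L. Sauermann, and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836.

[10] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[12] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[13] K. Choromanski et al., "Rethinking attention with Performers," in *Proc. ICLR*, 2021.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

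[15] T. Rothvoß, "The matching polytope has exponential extension complexity," *J. ACM*, vol. 64, 2017.

[16] H. Fawzi and P. A. Parrilo, "Lower bounds on nonnegative rank via nonnegative nuclear norms," arXiv:1210.6970.

[17] G. Mockenhaupt and T. Tao, "Restriction and Kakeya phenomena for finite fields," *Duke Math. J.*, vol. 121, 2004.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[19] A. Weil, "On some exponential sums," *Proc. Nat. Acad. Sci. USA*, vol. 34, 1948.
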